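\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal X}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\B}{\mathbb B}
\newcommand{\G}{\mathbb G}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\Ld}{\mathrm{Ldim}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\ko}{\mathrm k_o}
\newcommand{\kw}{\mathrm k_w}
\newcommand{\Mp}{\mathcal M_{\mathrm{prop}}}
\newcommand{\Me}{\mathcal M_{\mathrm{ext}}}

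\title{Proper Learning, Superclasses, and the Littlestone Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proper learners can need a factor $\log\frac1\eps$ more examples than unrestricted
learners, and \citet{BHMZ} traced this loss to a large dual Helly number. In the
standard examples the factor disappears once suitable hypotheses are added to the
class. We ask how much can be gained in this way: given a class $\C$, what is the
smallest proper sample complexity of a class that contains $\C$?

In the worst case, the answer is governed by a parameter from online learning. Every
class of VC dimension $d$ and Littlestone dimension $L$ has a superclass that is
properly learnable from
\[
O\!\left(\frac1\eps\min\Big\{L\log (2d),\ d\log\frac1\eps\Big\}+\frac1\eps\log\frac1\delta\right)
\]
examples. For all $3\le d\le L\le\infty$ we construct a class for which every
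superclass requires this many examples, with $L$ in place of $L\log(2d)$,
simultaneously for all small $\eps$ and $\delta$. The bounds match in every fixed VC
dimension $d\ge3$, and also whenever $L\ge d\log\frac1\eps$.

The same techniques show that, in fixed VC dimension $d\ge3$, the best common bound on
the VC dimension and the dual Helly number of a superclass is $2^{\Theta(L)}$ in the
worst case. After enlargement, proper online learning costs $2^{\Theta(L)}$ mistakes
for deterministic learners and $\Theta(L)$ mistakes for randomized ones.
\end{abstract}

\section{Introduction}

A class of VC dimension $d$ is PAC learnable from
$\Theta(\frac d\eps+\frac1\eps\log\frac1\delta)$ examples \citep{EHKV,Han}. A
\emph{proper} learner, which must output a member of the class, cannot always achieve
this. \citet*{BHMZ} showed that for some classes no proper learner improves on the
classical bound $O(\frac d\eps\log\frac1\eps+\frac1\eps\log\frac1\delta)$ for empirical
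risk minimization \citep{VC,BEHW}. They also showed that, for closed classes, the factor
$\log\frac1\eps$ can be removed exactly when the dual Helly number is finite.

There is an old remedy for a class that is hard to learn properly: replace it by a
larger class that is easy to learn properly. Thus $k$-term DNF formulas are learned as
$k$-CNF formulas \citep{PV}, and kernel methods replace a class by a class of
halfspaces. The remedy also works for the basic example of Bousquet et al. Singletons
on $k$ points have dual Helly number $k$, and adding the all-zero classifier lowers this
number to $2$. It is therefore natural to ask whether the statistical cost of
properness belongs to the learning problem, or only to a poor choice of class.

The difficulty is that the larger class must be learnable by its own members. A
majority vote of three empirical risk minimizers has optimal expected error \citep{AHLZ},
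but to learn the class of such votes in the same way one needs votes of votes, and so
on. The question is whether this process can be closed up, and at what price.

We answer this question in the worst case over classes, up to a factor $\log d$. The
price is set by the \emph{Littlestone dimension} $L$. Enlarging the class replaces the
term $d\log\frac1\eps$ by $\min\{L,d\log\frac1\eps\}$, and in general no enlargement
does better. This may be unexpected, since $L$ plays no role in the worst-case sample
complexity of either improper or proper PAC learning. Figure~\ref{fig} summarizes the
results.

\begin{figure}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|l|}
\hline
\multicolumn{3}{|c|}{Worst case over classes of VC dimension $d\ge3$ and Littlestone dimension $L$}\\
\hline
PAC, improper & $\Theta(d/\eps)$ & \citealp{Han}\\
\hline
PAC, proper & $\Theta(\frac d\eps\log\frac1\eps)$ & \citealp{BHMZ}\\
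\hline
PAC, proper, best superclass & $O(\frac1\eps\min\{L\log d,\ d\log\frac1\eps\})$ & Theorem~\ref{thm:upper}\\
 & $\Omega(\frac1\eps\min\{L,\ d\log\frac1\eps\})$ & Theorem~\ref{thm:lower}\\
\hline
$\max\{\VC,\kw\}$, best superclass & between $2^{\Omega(L)}$ and $d^{O(L)}$ & Theorem~\ref{thm:helly}\\
\hline
Online, deterministic proper, best superclass & between $2^{\Omega(L)}$ and $d^{O(L)}$ & Corollary~\ref{cor:online}\\
\hline
Online, randomized proper, best superclass & between $\Omega(L)$ and $O(L\log d)$ & Theorem~\ref{thm:online}\\
\hline
\end{tabular}
\caption{Known and new bounds. The additive term $\frac1\eps\log\frac1\delta$ is omitted
from all PAC bounds.}
\label{fig}
\end{figure}

\paragraph{Notation.}
A \emph{class} is a nonempty set $\C\subseteq\{0,1\}^{\X}$. To avoid questions of
measurability we take $\X$ to be countable. We identify a classifier with the set of
points that it labels $1$, and its \emph{trace} on $T\subseteq\X$ is its intersection
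with $T$. For a map $f:\X'\to\X$ we write $\C\circ f=\{c\circ f:c\in\C\}$. For a set $S$
of labeled examples, $\C[S]$ is the set of members of $\C$ that are correct on $S$, and
$S$ is \emph{realizable} if $\C[S]\neq\emptyset$. We put $[n]=\{1,\dots,n\}$ and
$\Log x=\max\{\ln x,1\}$. All implicit constants are universal.

The \emph{dual Helly number} $\kw(\C)$ is the least $k$ such that every unrealizable
set has an unrealizable subset of size at most $k$. A \emph{hollow star} is a finite
unrealizable set whose proper subsets are all realizable. The \emph{hollow star number}
$\ko(\C)\le\kw(\C)$ is the supremum of the sizes of hollow stars.

Consider a complete binary tree whose internal nodes are labeled by points, and whose
two edges below each such node are labeled $0$ and $1$. The tree is \emph{shattered} if
the examples along every branch are realizable. The \emph{Littlestone dimension}
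$\Ld(\C)\ge\VC(\C)$ is the supremum of the depths of shattered trees, with
$\Ld(\emptyset)=-1$. It equals the optimal mistake bound of a deterministic online
learner for $\C$ \citep{Lit88}.

\begin{definition}
Let $\Mp(\HH;\eps,\delta)$ be the least $n$ for which some possibly randomized algorithm
has the following property. For every distribution $P$ and every target
$f^\star\in\HH$, given $n$ independent examples from $P$ labeled by $f^\star$, it
outputs $\hat h\in\HH$, and $\er(\hat h)=P(\hat h\ne f^\star)\le\eps$ with probability
at least $1-\delta$. The \emph{proper sample complexity after enlargement} is
\[
\Me(\C;\eps,\delta)=\min_{\HH\supseteq\C}\Mp(\HH;\eps,\delta).
\]
\end{definition}

Here $\HH$ may have any VC dimension and may depend on $\eps$ and $\delta$. Allowing a
larger domain would change nothing, because a proper learner for a class yields one for
each of its restrictions.

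For a class with dual Helly number $k$, the best upper bound in the literature is
$O(\frac1\eps(dk\log k+\log\frac1\delta))$, due to \citet{HS}. Enlargements of
Littlestone classes were studied by \citet{CF} in the context of equivalence queries.
Their work is the closest to our upper bounds: the closure operation and the splitting
step that we use are theirs, and their results already give a superclass with finite
dual Helly number. The resulting bound on that number is at least exponential in $L$,
and so is the sample complexity obtained by inserting it into the bound above. Related
constructions appear in \citet{GGKM} and \citet{MMM}.

On the negative side, earlier work concerns superclasses of a prescribed form.
\citet{FW} proposed embedding arbitrary classes into maximum classes. \citet{CCHMY}
proved that embedding into an extremal class can increase the VC dimension
exponentially, and \citet{AMY} proved that classes of VC dimension $2$ need not embed
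into halfspaces of bounded dimension. Our lower bounds apply to all superclasses.

\paragraph{Structure of the paper and main contributions}
\begin{itemize}
\item Section~\ref{sec:closure} defines one explicit superclass, the local closure. It
has the same VC dimension as $\C$ and at most ten times its Littlestone dimension.
\item Section~\ref{sec:upper} gives a proper learner for the local closure whose sample
complexity is linear in $L$.
\item Section~\ref{sec:lower} contains the main result, a lower bound for every
superclass. It rests on a Ramsey-type transfer theorem, which lets us reuse whatever
hypotheses a superclass has added.
\item Section~\ref{sec:helly} shows that the dual Helly number after enlargement is
exponential in $L$, with applications to extremal classes and to online learning.
\end{itemize}

\section{The local closure}
\label{sec:closure}

\begin{definition}[Local closure]
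For $m\ge1$, let $\C^{(m)}$ be the class of all $h:\X\to\{0,1\}$ such that, on every set
of at most $m$ points, $h$ agrees with some member of $\C$.
\end{definition}

If $h\notin\C^{(m)}$, then there is a set of at most $m$ points on which $h$ agrees
with no member of $\C$, and hence with no member of $\C^{(m)}$. This is the property
that our learner needs. \citet{CF} take $m=\Ld(\C)+1$, which preserves the Littlestone
dimension. The next lemma shows that $m$ can be proportional to the VC dimension
instead. It is proved in Appendix~\ref{app:closure}.

\begin{lemma}
\label{lem:closure}
There is a universal integer $c_0\ge2$ with the following property. If $\VC(\C)=d\ge1$
and $m=c_0d$, then $\VC(\C^{(m)})=d$ and $\Ld(\C^{(m)})\le10\,\Ld(\C)$.
\end{lemma}

From now on $m=c_0d$, and we write $\overline\C=\C^{(m)}$.

\subsection{Some examples}

\begin{example}
If $\C$ is the class of singletons on more than $m$ points, then $\overline\C$ consists
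of $\C$ and the all-zero classifier. Its dual Helly number is $2$.
\end{example}

\begin{example}
\label{ex:tree}
Let $\X$ be the set of nodes of a complete binary tree of depth $L$, and let $\C$
consist of the paths from the root to a leaf. Being such a path can be checked on
triples of nodes, so $\C^{(j)}=\C$ for all $j\ge3$. The $2^L$ leaves, all labeled $0$,
form a hollow star. However, adding all initial segments of the paths gives an
intersection-closed class of VC dimension $1$, whose hollow star number is $2$.
\end{example}

Example~\ref{ex:tree} shows that the local closure can be far from the best superclass.
A lower bound on $\Me$ therefore cannot come from analyzing this one operation.

\section{Upper bounds}
\label{sec:upper}

Assume that $L=\Ld(\C)$ is finite. For a nonempty $V\subseteq\overline\C$, let
$\sigma_V(x)$ be a label $y$ that maximizes $\Ld(V[(x,y)])$. This is the predictor of
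\citet{Lit88}, and it satisfies
\begin{equation}
\label{eq:soa}
\Ld\big(V[(x,1-\sigma_V(x))]\big)<\Ld(V)\qquad\text{for all }x\in\X .
\end{equation}
It need not lie in $\overline\C$. When it does not, we split $V$ as in \citet{CF}. We
then follow all the pieces at once with multiplicative weights \citep{LW}.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
Keep a list of pairs $(V,w)$, initially $(\overline\C,1)$. Pairs with $V=\emptyset$ are
discarded. In each round:\\[2pt]
1. While some pair $(V,w)$ has $\sigma_V\notin\overline\C$, choose a set $W$ of at most
$m$ points on which $\sigma_V$ agrees with no member of $\overline\C$. Replace $(V,w)$
by the pairs $\big(V[(x,1-\sigma_V(x))],\,w/m\big)$ for $x\in W$.\\[2pt]
2. Draw a pair $(V,w)$ with probability proportional to $w$, and output
$\sigma_V$.\\[2pt]
3. Receive $(x,y)$. Replace every pair $(V,w)$ with $\sigma_V(x)\ne y$ by
$(V[(x,y)],w/2)$.
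\end{minipage}}
\end{center}

\begin{theorem}
\label{thm:online}
The algorithm outputs only members of $\overline\C$. On every sequence realizable by
$\overline\C$, the sum over all rounds of its probabilities of making a mistake is at
most $20L\ln(c_0d)$.
\end{theorem}

Every randomized learner, proper or not, can be forced to make $L/2$ mistakes in
expectation \citep{BPS}. Without enlargement, \citet{CM} give the bound $O(L\log T)$
for randomized proper learners over $T$ rounds. A standard conversion from online to
batch learning now gives our upper bound. Both theorems are proved in
Appendix~\ref{app:upper}.

\begin{theorem}
\label{thm:upper}
Let $\C$ have VC dimension $1\le d<\infty$ and Littlestone dimension $L\le\infty$. For
all $\eps,\delta\in(0,1)$,
\[
\Me(\C;\eps,\delta)\le\Mp(\overline\C;\eps,\delta)
=O\!\left(\frac1\eps\min\Big\{L\Log d,\ d\Log\frac1\eps\Big\}+\frac1\eps\Log\frac1\delta\right).
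\]
\end{theorem}

The classes for which \citet{BHMZ} prove the lower bound
$\Omega(\frac d\eps\log\frac1\eps)$ have $L=d$. Enlargement therefore removes the factor
$\log\frac1\eps$ from all of them.

\section{Lower bounds}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
There is a universal constant $c>0$ with the following property. For every integer
$d\ge3$ and every $L\in\{d,d+1,\dots,\infty\}$ there is a class $\C$ with $\VC(\C)\le d$
and $\Ld(\C)\le L$ such that, for all $\eps\in(0,\frac18]$ and
$\delta\in(0,\frac1{100}]$,
\[
\Me(\C;\eps,\delta)\ \ge\ \frac c\eps\left(\min\Big\{L,\ d\Log\frac1\eps\Big\}+\Log\frac1\delta\right).
\]
\end{theorem}

For $L=\infty$ this says that there are classes on which no choice of superclass and
proper learner improves on the classical bound for empirical risk minimization by more
than a constant factor, at any accuracy.

The proof is in Appendix~\ref{app:lower}, and we describe the idea here. Take $k$
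hypotheses, indexed by $t\in[k]$. Let the point $q_j$ be positive when $t>j$, and let
the point $p_j$ be positive when $t\ne j$. The points $p_1,\dots,p_k$, all labeled $1$,
form a hollow star. By the coupon collector argument of \citet{BHMZ}, which builds on
\citet{DS}, a superclass with a good proper learner must contain a hypothesis $g$ that is positive on $q_0$ and on
all $p_j$, and negative on $q_k$. For some $j$ we have $g(q_{j-1})=1$ and $g(q_j)=0$. So
$g$ separates both of the pairs $\{q_{j-1},q_j\}$ and $\{p_j,q_j\}$. No original
hypothesis separates both, since the first requires $t=j$ and the second requires $t<j$.

By repeating the two points of a separated pair, we can make $g$ spell out any binary
word. In particular, $g$ can imitate any of the $k$ original hypotheses, and it can do
so twice, independently. We thus get two independent copies of the original problem,
then four, and so on. Either the proper learner fails at some stage, or the superclass
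has a very large VC dimension. Meanwhile, each original hypothesis is nonconstant on at
most one of the copies, so the original class stays simple.

This argument has a gap. The different words are spelled on different tuples of points,
and to build the next problem we need all of them on the same tuple. The following
theorem closes the gap at a small cost in both dimensions.

\subsection{A transfer theorem}

\begin{definition}[Tower]
A \emph{tower of height $N$} consists of classes $\B_0,\dots,\B_N$ on nonempty finite
sets $X_0,\dots,X_N$ and, for each $r<N$, a nonempty set $F_r$ of maps $X_{r+1}\to X_r$
such that $\B_r\circ f\subseteq\B_{r+1}$ for all $f\in F_r$.

For $\lambda\ge1$, the tower is \emph{$(W,\lambda)$-bounded} if the members of each
$\B_r$ can be given weights that are at least $1$ and sum to at most $W$, in such a way
that for all $f\in F_r$ and $c'\in\B_{r+1}$, the total weight of
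$\{c\in\B_r:c\circ f=c'\}$ is at most $\lambda$ times the weight of $c'$.
\end{definition}

For a class $\C$, let $\C^+$ denote $\C$ together with all sets of size at most $1$.

\begin{theorem}[Transfer]
\label{thm:transfer}
For every $(W,\lambda)$-bounded tower of height $N$ there is a class $\C$ on a finite set
$Y$ with
\[
\VC(\C^+)\le\max_r\VC(\B_r)+3,\qquad \Ld(\C)\le\log_2W+N\log_2(8\lambda),
\]
and with the following property. For every $\HH\supseteq\C$ there are sets
$\G_r\subseteq\{0,1\}^{X_r}$, with $\G_0\supseteq\B_0$, and nonempty sets $\Phi_r$ of
maps $X_r\to Y$, for $0\le r\le N$, such that:
\begin{itemize}
\item[(i)] for every $g\in\G_r$ there is $h\in\HH$ with $h\circ\phi=g$ for all
$\phi\in\Phi_r$;
\item[(ii)] for $r<N$ and every $h\in\HH$, at least nine tenths of the maps
$\phi\in\Phi_r$ satisfy $h\circ\phi\circ f\in\G_{r+1}$ for all $f\in F_r$.
\end{itemize}
\end{theorem}

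By (i), the members of $\G_r$ can serve as targets for a learner for $\HH$. By (ii), the
outputs of a proper learner, rearranged by any $f\in F_r$, become targets at the next
level. The proof, given in Appendix~\ref{app:transfer}, uses the partite construction of
\citet{NR}.

\section{The dual Helly number of superclasses}
\label{sec:helly}

\begin{theorem}
\label{thm:helly}
\begin{itemize}
\item[(a)] If $\C$ has VC dimension $d\ge1$ and Littlestone dimension $L<\infty$, then
$\kw(\overline\C)\le(c_0d)^{10L}$.
\item[(b)] For every $N\ge1$ there is a finite class $\C$ with $\VC(\C^+)\le3$ and
$\Ld(\C)\le8N$ such that every $\HH\supseteq\C$ satisfies
$\max\{\VC(\HH),\ko(\HH)\}\ge2^N$.
\end{itemize}
\end{theorem}

Part (a) is the splitting argument of \citet{CF} combined with Lemma~\ref{lem:closure},
and we include its proof in Appendix~\ref{app:upper}. Part (b) is proved in
Appendix~\ref{app:lower}. It shows that the exponential dependence on $L$ in that
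argument cannot be avoided by any other choice of superclass.

\paragraph{Extremal classes.}
Extremal classes, which include maximum classes, and intersection-closed classes satisfy
$\ko\le\VC+1$ \citep{BHMZ}. Part (b) therefore has the following consequence.

\begin{corollary}
For every $L\ge8$ there is a finite class of VC dimension at most $3$ and Littlestone
dimension at most $L$, all of whose extremal or intersection-closed superclasses have VC
dimension at least $2^{\lfloor L/8\rfloor}-1$.
\end{corollary}

In particular, no function of the VC dimension bounds the least VC dimension of an
extremal superclass, which is the subject of Open Question~1 of \citet{CCHMY}.

\paragraph{Deterministic online learning.}
\citet{HLM} proved that the optimal mistake bound of a deterministic proper learner for
$\HH$ is at least $\max\{\Ld(\HH),\kw(\HH)-1\}$ and at most
$O(\Ld(\HH)\kw(\HH)\log\kw(\HH))$. Together with Theorem~\ref{thm:helly} and
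Lemma~\ref{lem:closure}, this gives the following.

\begin{corollary}
\label{cor:online}
Every class of VC dimension $d\ge1$ and Littlestone dimension $L<\infty$ has a
superclass with a deterministic proper online learner that makes $(2d)^{O(L)}$ mistakes.
For every $L\ge8$ there is a class of VC dimension at most $3$ and Littlestone dimension
at most $L$ for which every superclass requires at least $2^{\lfloor L/8\rfloor}-1$
mistakes.
\end{corollary}

By Theorem~\ref{thm:online}, randomization thus helps proper online learners
exponentially, even when the class may be enlarged freely.

\section{Remaining gaps and open questions}

Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor of at most $\log d$ when
$L<d\log\frac1\eps$. We do not know whether every class has a superclass that is properly
learnable from $O(\frac1\eps(L+\log\frac1\delta))$ examples. Our construction also leaves
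out VC dimension $2$.

Our results describe the worst case for given $d$ and $L$, and do not determine $\Me$
class by class. Halfspaces, for instance, have infinite Littlestone dimension and are
properly learnable at the optimal rate \citep{BHMZ}. Is every semi-algebraic class, such
as intersections of two halfspaces in fixed dimension, contained in a VC class of finite
dual Helly number? The domains of our hard classes are very large, because they come from
iterated Ramsey constructions, and it would be interesting to know how small they can be.
Finally, the proof uses that every hypothesis gives every point one of two labels. It
does not cover enlargements by classifiers that may abstain.

\appendix

\section{Omitted proof of Section~\ref{sec:closure}}
\label{app:closure}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
By the $\eps$-net theorem \citep{BEHW}, we can choose $c_0\ge2$ so that the following
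holds. For every family of sets of VC dimension at most $d$ and every finitely supported
distribution, some set of at most $c_0d$ points meets every member of the family whose
mass exceeds $1/10$.

Since $m\ge d+1$, the classes $\C$ and $\C^{(m)}$ have the same traces on sets of at most
$d+1$ points. Hence $\VC(\C^{(m)})=d$.

Let $h\in\C^{(m)}$ and let $x_1,\dots,x_T$ be any sequence of points. Apply the
$\eps$-net theorem to the family $\{c\triangle h:c\in\C\}$ and the uniform distribution
on the sequence. Some $c\in\C$ agrees with $h$ on the net, and this $c$ disagrees with
$h$ in at most $T/10$ positions.

Now let $L=\Ld(\C)<\infty$, and suppose that $\C^{(m)}$ shatters a tree of depth $T=10L$.
We count its branches in the manner of \citet{BPS}. Fix a deterministic online learner for
$\C$ that makes at most $L$ mistakes. For each branch, choose $c\in\C$ that disagrees with
the labels of the branch in at most $T/10$ positions. Record these positions. Record also
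the positions at which the learner errs when it is given the points of the branch labeled
by $c$.

These two subsets of $[T]$ determine the branch. Indeed, at each node the second subset
recovers the label of $c$ from the prediction of the learner, and the first then recovers
the label of the branch. Both subsets have size at most $T/10$. The binary entropy of
$1/10$ is less than $0.47$, so $2^T\le2^{0.94T}$, a contradiction.
\end{proof}

\section{Proofs of the upper bounds}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
By \eqref{eq:soa}, the classes that replace $V$ in Step~1 have smaller Littlestone
dimension, so Step~1 terminates. Afterwards every $\sigma_V$ on the list belongs to
$\overline\C$. The classes that replace $V$ cover $V$, because every member of $V$
disagrees with $\sigma_V$ somewhere on $W$.

Let $f^\star\in\overline\C$ be correct on the sequence. We can follow a pair $(V,w)$ with
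$f^\star\in V$ through all replacements. Each replacement lowers $\Ld(V)$ by at least $1$
and divides $w$ by at most $m$. The total weight of the list is therefore always at least
$m^{-\Ld(\overline\C)}\ge m^{-10L}$.

Let $e_t$ be the probability of a mistake in round $t$. Step~1 does not increase the total
weight, and Step~3 multiplies it by at most $1-e_t/2$. Hence
$m^{-10L}\le\exp(-\frac12\sum_te_t)$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\VC(\overline\C)=d$, empirical risk minimization over $\overline\C$ needs
$O(\frac1\eps(d\Log\frac1\eps+\Log\frac1\delta))$ examples \citep{BEHW}. For the other
bound, assume that $L<\infty$ and put $K=20L\ln(c_0d)$. We follow \citet{Lit89}.

Run the online algorithm on $n=\lceil\frac{16}\eps(K+\ln\frac3\delta)\rceil$ independent
examples. Let $Q_t$ be its output distribution in round $t$. It depends only on the
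earlier examples, so the conditional expectation of $e_t$ given those examples is
$r_t=\E_{h\sim Q_t}\er(h)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we get
$\E\exp\big(\sum_t(r_t/2-e_t)\big)\le1$. Moreover, $\sum_te_t\le K$ always. By Markov's
inequality, with probability at least $1-\delta/3$,
\[
\frac1n\sum_{t\le n}r_t\le\frac2n\Big(K+\ln\frac3\delta\Big)\le\frac\eps8 .
\]
Draw $s=\lceil\log_2\frac3\delta\rceil$ independent hypotheses from $\frac1n\sum_tQ_t$. On
the event above, each has error at most $\eps/4$ with probability at least $1/2$. So one
of them does, with probability at least $1-\delta/3$.

Output the one that makes the fewest mistakes on
$\lceil\frac{12}\eps\ln\frac{3s}\delta\rceil$ fresh examples. By Chernoff bounds, with
probability at least $1-\delta/3$, every candidate of error at most $\eps/4$ has empirical
error below $\eps/2$, and every candidate of error above $\eps$ has empirical error above
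$\eps/2$. The output then has error at most $\eps$, and it always lies in $\overline\C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:helly}(a)]
Let $S$ be unrealizable by $\overline\C$. We show by induction on $\ell=\Ld(V)$ that for
every nonempty $V\subseteq\overline\C$ there is $S'\subseteq S$ with $|S'|\le m^\ell$ and
$V[S']=\emptyset$. If $\ell=0$, then $V$ has one member, and one example suffices.

Let $\ell\ge1$. If $\sigma_V\in\overline\C$, then $\sigma_V$ errs on some $(x,y)\in S$. By
\eqref{eq:soa}, $1+m^{\ell-1}\le m^\ell$ examples suffice. Otherwise, as in Step~1, $V$ is
a union of at most $m$ classes of smaller Littlestone dimension, and $m\cdot m^{\ell-1}$
examples suffice. Now take $V=\overline\C$ and apply Lemma~\ref{lem:closure}.
\end{proof}

\section{Proofs of the lower bounds}
\label{app:lower}

\subsection{The tower}

Fix integers $b,N\ge1$ and put $k=2^N$. A \emph{letter} is a subset of $[k]$ of the form
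\[
z_{i,j}=\{t\in[k]:t>i,\ t\ne j\},\qquad 0\le i\le j\le k .
\]
Let $Z$ be the set of letters, where equal subsets count as the same letter. Put
$q_j=z_{j,j}$ for $0\le j\le k$, and $p_j=z_{0,j}$ for $j\in[k]$. Note that $q_0=[k]$,
$q_k=\emptyset$ and $z_{j-1,j}=q_j$.

The \emph{sites} of level $r$ are the words in $V_r=[b]\times\{0,1\}^r$, and
$X_r=V_r\times Z$. The first symbol of a site divides $X_r$ into $b$ \emph{components}.
The class $\B_r$ consists of all sets whose intersection with each component is one of the
following:
\begin{itemize}
\item the empty set;
\item a \emph{cylinder} $[\alpha]=\{(v,z):\alpha\text{ is a prefix of }v\}$, where
$\alpha\in V_0\cup\dots\cup V_r$;
\item a \emph{pattern} $\langle v,t\rangle=\{(v,z):t\in z\}$, where $v\in V_r$ and
$t\in[k]$.
\end{itemize}
A map $f\in F_r$ is specified by choosing, separately for each $v\in V_r$, integers
$1\le i<j\le k$ and $\tau_0,\tau_1\in[k]$, and setting
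\begin{equation}
\label{eq:f}
f(v0,z)=\begin{cases}(v,z_{i-1,j})&\text{if }\tau_0\in z,\\(v,z_{i,j})&\text{otherwise,}\end{cases}
\qquad
f(v1,z)=\begin{cases}(v,q_{j-1})&\text{if }\tau_1\in z,\\(v,q_j)&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}
\label{lem:tower}
This is a $(2^{(2N+2)b},2^b)$-bounded tower of height $N$, and $\VC(\B_r)\le2b$ for all
$r$.
\end{lemma}

\begin{proof}
The classes are products over the components, and the maps preserve components. By taking
products of weights, it suffices to treat $b=1$.

Composition with $f$ sends $\emptyset$ to $\emptyset$ and $[\alpha]$ to $[\alpha]$. By
\eqref{eq:f}, it acts on the patterns at the site $v$ as follows:
\[
\begin{array}{c|ccccc}
 & t<i & t=i & i<t<j & t=j & t>j\\ \hline
\langle v,t\rangle\circ f & \emptyset & \langle v0,\tau_0\rangle & [v0] & \langle v1,\tau_1\rangle & [v]
\end{array}
\]
Hence $\B_r\circ f\subseteq\B_{r+1}$. Give each pattern weight $1$, each cylinder weight
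$k$, and the empty set weight $2^Nk$. The total is at most $4\cdot2^Nk=2^{2N+2}$. The
preimage of a pattern consists of at most one pattern. The preimage of a cylinder consists
of at most one cylinder and at most $k$ patterns. The preimage of $\emptyset$ consists of
$\emptyset$ and at most $2^Nk$ patterns. So we may take $\lambda=2$.

The bound $\VC(\B_r)\le2$ follows from two facts about the case $b=1$, which we will use
again.
\begin{itemize}
\item[(F1)] If all three pairs of a triple of points are traces on that triple, then the
three points lie at the same site.
\item[(F2)] Every nonempty set $T$ of points at one site has a point that is omitted by at
most one nonempty trace on $T$.
\end{itemize}
For (F1), suppose otherwise. Then two of the pairs each involve two sites, so they are
traces of cylinders. Two cylinders are nested or disjoint, while these two pairs are
neither. For (F2), take a point of $T$ whose letter $z_{i,j}$ has the least $i$. A nonempty
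trace that omits it must come from a pattern at this site with $t>i$, and hence with $t=j$.
\end{proof}

Let $\C_{b,N}$ be the class that Theorem~\ref{thm:transfer} assigns to this tower. Then
\begin{equation}
\label{eq:dims}
\VC(\C_{b,N}^+)\le2b+3,\qquad \Ld(\C_{b,N})\le(2N+2)b+N(b+3)\le8bN .
\end{equation}
Lemma~\ref{lem:three} in Appendix~\ref{app:transfer} improves the first bound to
$\VC(\C_{1,N}^+)\le3$.

Call $U\subseteq V_r$ \emph{free} for a set $\G\subseteq\{0,1\}^{X_r}$ if for every
$t\in[k]^U$ there is $g_t\in\G$ such that
\[
g_t(v,z)=\mathbf 1[t_v\in z]\qquad\text{for all }v\in U,\ z\in Z .
\]
Say that $g:X_r\to\{0,1\}$ \emph{fills} the site $v$ if
\[
g(v,q_0)=g(v,p_1)=\dots=g(v,p_k)=1\quad\text{and}\quad g(v,q_k)=0 .
\]

\begin{lemma}[Doubling]
\label{lem:double}
Let $r<N$. If $g$ fills every site of $U\subseteq V_r$, then $\{v0,v1:v\in U\}$ is free
for $\{g\circ f:f\in F_r\}$.
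\end{lemma}

\begin{proof}
Let $v\in U$. Since $g(v,q_0)=1$ and $g(v,q_k)=0$, there is $j\in[k]$ with
$g(v,q_{j-1})=1$ and $g(v,q_j)=0$. Now $g(v,z_{0,j})=g(v,p_j)=1$ and
$g(v,z_{j-1,j})=g(v,q_j)=0$. So there is $1\le i<j$ with $g(v,z_{i-1,j})=1$ and
$g(v,z_{i,j})=0$. With these $i$ and $j$ in \eqref{eq:f}, we get
$g(f(v0,z))=\mathbf 1[\tau_0\in z]$ and $g(f(v1,z))=\mathbf 1[\tau_1\in z]$. The values
$\tau_0$ and $\tau_1$ can be chosen arbitrarily for each $v$.
\end{proof}

For the rest of this appendix, given $\HH\supseteq\C_{b,N}$, we let $\G_r$ and $\Phi_r$ be
as in Theorem~\ref{thm:transfer}. The set $V_0$ is free for $\G_0\supseteq\B_0$. We also
note that
\begin{equation}
\label{eq:shatter}
\text{if $U$ is free for $\G_N$, then }\VC(\HH)\ge|U| .
\end{equation}
Indeed, $1\notin q_1$ and $2\in q_1$, so $\G_N$ shatters $\{(v,q_1):v\in U\}$. By (i),
$\HH$ realizes every labeling of the images of these points under any $\phi\in\Phi_N$.

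\subsection{Hollow stars}

\begin{proof}[Proof of Theorem~\ref{thm:helly}(b)]
Let $\C=\C_{1,N}$, and let $\HH\supseteq\C$ have $\ko(\HH)<k$. We show by induction that
$V_r$ is free for $\G_r$. By \eqref{eq:shatter}, this gives $\VC(\HH)\ge2^N$.

Suppose that $V_r$ is free for $\G_r$, where $r<N$. By (i), for each $t\in[k]$ there is
$h_t\in\HH$ with $h_t(\phi(v,z))=\mathbf 1[t\in z]$ for all $\phi\in\Phi_r$ and
$(v,z)\in X_r$. Let $S$ consist of the examples
\[
(\phi(v,q_0),1),\quad(\phi(v,q_k),0),\quad(\phi(v,p_j),1)
\qquad(\phi\in\Phi_r,\ v\in V_r,\ j\in[k]).
\]
Each of them is misclassified by at most one of $h_1,\dots,h_k$. So every subset of $S$ of
size less than $k$ is realizable. If $S$ were unrealizable, a minimal unrealizable subset
would be a hollow star of size at least $k$. Hence some $h\in\HH$ is correct on $S$, and
$h\circ\phi$ fills every site for every $\phi\in\Phi_r$. By (ii) and
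Lemma~\ref{lem:double}, $V_{r+1}$ is free for $\G_{r+1}$.
\end{proof}

\subsection{Sample complexity}

A large hollow star gives a lower bound only when $1/\eps$ is at least its size, and the
proof above does not control that size. To cover every $\eps$, we use the learner itself
to fill most of the sites.

We recall the following lower bounds \citep{EHKV,BEHW}. If $\eps\le\frac18$ and
$\delta\le\frac1{100}$, then every learner for a class of VC dimension $D\ge2$ needs at
least $\frac{D-1}{32\eps}$ examples, and also $\Omega(\frac1\eps\log\frac1\delta)$
examples.

\begin{proposition}
\label{prop:pac}
If $N\ge16$, $\eps\le2^{-N}/100$ and $\delta\le1/100$, then every
$\HH\supseteq\C_{b,N}$ satisfies $\Mp(\HH;\eps,\delta)>\frac{bN}{320\eps}$.
\end{proposition}

\begin{proof}
Suppose that $\HH$ has a proper learner that uses $n\le\frac{bN}{320\eps}$ examples. We
show that if $r<N$ and $\G_r$ has a free set $U$ of size $s\ge b$, then $\G_{r+1}$ has a
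free set of size at least $3s/2$. By \eqref{eq:shatter} this gives
$\VC(\HH)\ge(3/2)^Nb\ge bN+1$. Then $n\ge\frac{bN}{32\eps}$, a contradiction.

\emph{The experiment.} Put $\mu=80\eps/s$. For $t\in[k]^U$, let $P_t$ be the distribution
on $X_r$ that gives mass $\mu$ to each point $(v,p_j)$ with $v\in U$ and $j\ne t_v$, and
divides the remaining mass equally among the $2s$ points $(v,q_0)$ and $(v,q_k)$ with
$v\in U$. Since $(k+1)s\mu\le1$, every point of the support has mass at least $\mu$. On the
support, $g_t$ equals $0$ at the points $(v,q_k)$ and $1$ elsewhere.

Draw $t$ uniformly. Then draw $x_1,\dots,x_n$ from $P_t$, and draw
$\phi_1,\dots,\phi_n,\phi$ uniformly from $\Phi_r$, all independently. Give the learner the
examples $(\phi_a(x_a),g_t(x_a))$ for $a\in[n]$. Given $t$, these are independent and
identically distributed, and by (i) they are labeled by a member of $\HH$. Let
$\hat h\in\HH$ be the output, and put $\hat g=\hat h\circ\phi$.

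The error of $\hat h$ is the average over $\phi$ of $P_t(\hat g\ne g_t)$. By Markov's
inequality, $P_t(\hat g\ne g_t)\le10\eps$ except with probability at most
$\frac1{100}+\frac1{10}$. In that case $\hat g$ errs on at most $10\eps/\mu=s/8$ points of
the support.

Call $v\in U$ \emph{exposed} if $\hat g(v,p_j)=0$ for $j=t_v$ and for no other $j\in[k]$.
If $\hat g$ makes no error on the support at the site $v$, and $v$ is not exposed, then
$\hat g$ fills $v$.

\emph{Few sites are exposed.} Let $R_v$ be the number of $j\in[k]$ for which $(v,p_j)$ is
not among $x_1,\dots,x_n$. All values of $t$ that are compatible with $x_1,\dots,x_n$ give
these points the same likelihood and the same labels. So, given $x_1,\dots,x_n$ and
$\hat g$, the index $t_v$ is uniform on $R_v$ values. At most one of these values makes $v$
exposed. Hence $v$ is exposed with probability at most $\E[1/R_v]$.

Given $t$, the variable $R_v-1$ counts the unseen points among $k-1$ points of mass $\mu$.
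Since $\mu\le\frac12$ and $\mu n\le N/4$, its mean $\nu$ satisfies
\[
\nu=(k-1)(1-\mu)^n\ge(k-1)4^{-\mu n}\ge\frac{k-1}{\sqrt k}\ge255 .
\]
Its variance is at most $\nu$, because $(1-2\mu)^n\le(1-\mu)^{2n}$. By Chebyshev's
inequality,
\[
\E[1/R_v]\le\Pr(R_v-1<\nu/2)+\frac2\nu\le\frac6\nu<\frac1{32}.
\]
By Markov's inequality, more than $s/8$ sites are exposed with probability at most
$\frac14$.

\emph{Conclusion.} By (ii), except with probability at most $\frac1{10}$, we have
$\hat g\circ f\in\G_{r+1}$ for all $f\in F_r$. The failure probabilities sum to less than
$1$. So some outcome $\hat g$ has this property and fills at least $3s/4$ sites.
Lemma~\ref{lem:double} gives a free set for $\G_{r+1}$ of size at least $3s/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $b=\max\{1,\lfloor(d-3)/2\rfloor\}$, so that $d/6\le b\le d$. Take, on disjoint
domains, the class of all subsets of $d-1$ points and the classes $\C_{b,N}$ for all
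$N\ge1$ with $8bN\le L-1$. Let $\C$ be their union, with each classifier extended by $0$
outside its own domain.

A nonempty set shattered by $\C$ lies in one of these domains, and the other classes add
only the empty trace on it. So $\VC(\C)\le d$, by \eqref{eq:dims} and
Lemma~\ref{lem:three}. An online learner can predict $0$ until its first mistake, which
reveals the piece that contains the target. So $\Ld(\C)\le L$, again by \eqref{eq:dims}.

Let $\HH\supseteq\C$. Since $\VC(\HH)\ge d-1\ge2$, we have
$\Mp(\HH;\eps,\delta)=\Omega(\frac1\eps(d+\Log\frac1\delta))$. Put
\[
N=\Big\lfloor\min\Big\{\frac{L-1}{8b},\ \log_2\frac1{100\eps}\Big\}\Big\rfloor .
\]
If $N<16$, then $\min\{L,d\Log\frac1\eps\}=O(d)$, and we are done. Otherwise
$bN=\Omega(\min\{L,d\Log\frac1\eps\})$, and we apply Proposition~\ref{prop:pac} to the
restriction of $\HH$ to the domain of $\C_{b,N}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:transfer}}
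\label{app:transfer}

\subsection{Ramsey preliminaries}

Let $\Sigma$ be a finite alphabet. A \emph{root} is a word $\rho\in(\Sigma\cup\{*\})^D$
that contains at least one $*$. For $a\in\Sigma$, let $\rho[a]$ be the word obtained by
replacing every $*$ by $a$. The set $\{\rho[a]:a\in\Sigma\}$ is a \emph{line}. The density
Hales--Jewett theorem \citep{FK} states that for all $\Sigma$ and $\eta>0$ there is $D$
such that every subset of $\Sigma^D$ of density at least $\eta$ contains a line. In
particular, for every number of colors there is $D$ such that every coloring of $\Sigma^D$
has a monochromatic line.

A hypergraph is \emph{linear} if distinct edges share at most one vertex. The lines of
$\Sigma^D$ form a linear hypergraph. So for every $\ell\ge2$ and $\eta>0$ there is a
linear $\ell$-uniform hypergraph in which every set of at least an $\eta$ fraction of the
vertices contains an edge.

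Let $A$ be a finite linear $\ell$-uniform hypergraph on an ordered vertex set, with
$\ell\ge2$. A \emph{copy} of $A$ in a set $Y$ is an injection of its vertex set into $Y$.
The \emph{points} and \emph{edges} of the copy are the images of the vertices and edges of
$A$. A family $\K$ of copies is \emph{clean} if any two distinct copies either share at
most one point, or intersect exactly in an edge of both. An edge of $\K$ is an edge of one
of its copies. For a clean family, the linearity of $A$ implies:
\begin{equation}
\label{eq:clean}
\text{an edge of $\K$ that has two points in a copy is an edge of that copy.}
\end{equation}
In particular, the edges of $\K$ form a linear hypergraph.

The next lemma is a form of the Ramsey theorem of \citet{NR}. For clean intersections, see
also \citet{RR}. We include the proof, which is the partite construction, because we need
this exact statement.

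\begin{lemma}
\label{lem:ramsey}
For every such $A$ and every finite number of colors, there are a finite ordered set $Y$
and a clean family $\K$ of order-preserving copies of $A$ in $Y$ with the following
property. Under every coloring of the edges of $\K$, some copy has all its edges of the
same color.
\end{lemma}

\begin{proof}
Let $A$ have $a$ vertices. By Ramsey's theorem, choose $R$ so that every coloring of the
$\ell$-subsets of $[R]$ is constant on the $\ell$-subsets of some $a$-set. A
\emph{picture} is a finite set divided into parts numbered by $[R]$, together with a clean
family of copies of $A$, each of which sends successive vertices to parts with strictly
increasing numbers. The first picture consists of disjoint copies, one for each $a$-set of
parts.

We process the $\ell$-sets $E\subseteq[R]$ one at a time. Let $\Sigma$ be the set of edges
of the current picture whose parts are those in $E$. If $\Sigma$ is empty, we do nothing.
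Otherwise, choose $D$ so that every coloring of $\Sigma^D$ has a monochromatic line. For
$e\in\Sigma$ and $l\in E$, write $e(l)$ for the point of $e$ in part $l$.

In the new picture, each part $l\in E$ is the $D$th Cartesian power of the old part. Each
other part is the product of the old part with the set of roots. For every root $\rho$ we
define a part-preserving injection $\iota_\rho$ of the old picture into the new one. If $y$
is in a part $l\in E$, then the $j$th coordinate of $\iota_\rho(y)$ is $y$ when $\rho_j=*$,
and is $\rho_j(l)$ otherwise. If $y$ is in any other part, then $\iota_\rho(y)=(y,\rho)$.
The new copies are the maps $\iota_\rho\circ\kappa$, where $\kappa$ is an old copy.

\emph{The new family is clean.} For two copies with the same root this is inherited. Let
$\rho\ne\rho'$, and suppose that $\iota_\rho\circ\kappa$ and $\iota_{\rho'}\circ\kappa'$
share two points. These points lie in two different parts, both in $E$. If $\rho$ and
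$\rho'$ had their stars in the same positions, then for some $j$ the distinct edges
$\rho_j$ and $\rho'_j$ would share two points, which is impossible. So we may assume that
$\rho_j=*$ and $\rho'_j=e\in\Sigma$ for some $j$.

Looking at coordinate $j$, we see that every point common to the images of $\iota_\rho$ and
$\iota_{\rho'}$ lies in $\iota_\rho(e)$. Choose $j'$ with $\rho'_{j'}=*$, and put
$e'=\rho[e]_{j'}$. Looking at coordinate $j'$, we see that every common point also lies in
$\iota_{\rho'}(e')$. In every coordinate, the entries of $\rho[e]$ and $\rho'[e']$ share
two points, so $\rho[e]=\rho'[e']$. The images of $\iota_\rho$ and $\iota_{\rho'}$
therefore intersect exactly in $\iota_\rho(e)=\iota_{\rho'}(e')$. By \eqref{eq:clean} in
the old picture, $e$ is an edge of $\kappa$ and $e'$ is an edge of $\kappa'$. So the two
new copies intersect exactly in an edge of both.

\emph{The coloring property.} Let $Y$ be the last picture, with any order that refines the
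order of the parts, and color its edges. Consider the last step, and the set $E$ processed
in it. Every word $(e_1,\dots,e_D)\in\Sigma^D$ defines an edge
$\{(e_1(l),\dots,e_D(l)):l\in E\}$ of the new picture, and so receives a color. A
monochromatic line gives a root $\rho$ such that all edges $\iota_\rho(e)$ with
$e\in\Sigma$ have the same color. Pull the coloring back along $\iota_\rho$, and repeat
this for the earlier steps.

We end with an embedding of the first picture that sends copies to copies, and under which
the color of an edge depends only on its set of parts. By the choice of $R$, one of its
copies is monochromatic.
\end{proof}

\subsection{The construction}

Add a symbol $\bot$ to every $X_r$, with the conventions $c(\bot)=0$ for $c\in\B_r$ and
$f(\bot)=\bot$ for $f\in F_r$. For $r=N,N-1,\dots,0$ we define an integer $M_r$, a finite
ordered set $Y_r$, and a family $\K_r$ of injections of
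$A_r=(X_r\cup\{\bot\})\times[M_r]$ into $Y_r$. We call the members of $\K_r$ copies, and we
call $u$ the \emph{layer} of $(x,u)\in A_r$.

For $\kappa\in\K_r$, define $\pi_\kappa:Y_r\to X_r\cup\{\bot\}$ by
$\pi_\kappa(\kappa(x,u))=x$, and $\pi_\kappa(y)=\bot$ for $y$ outside the copy. Put
\[
\C_r=\{c\circ\pi_\kappa:c\in\B_r,\ \kappa\in\K_r\}.
\]
The class in the theorem is $\C=\C_0$, on $Y=Y_0$.

For $r=N$, let $M_N=1$ and $Y_N=A_N$, and let $\K_N$ contain only the identity. There are
no edges at this level.

Let $r<N$, and write $Y_{r+1}=\{y_1<\dots<y_\ell\}$. Put $\eta=2^{-|X_r|}/10$. Choose a
linear hypergraph $\Gamma$ on a set $[M_r]$, with edges of size $\ell|F_r||\K_{r+1}|$, in
which every set of at least $\eta M_r$ vertices contains an edge. Divide each edge of
$\Gamma$ into disjoint groups of size $\ell$, one for each pair
$(f,\kappa')\in F_r\times\K_{r+1}$. For each group $u_1<\dots<u_\ell$, with its pair
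$(f,\kappa')$, declare
\[
\big\{\big(f(\pi_{\kappa'}(y_i)),\,u_i\big):i\in[\ell]\big\}
\]
to be an edge of $A_r$ of \emph{type} $(f,\kappa')$. Two such edges share at most one
layer, so $A_r$ is linear. Order $A_r$ by layer, breaking ties arbitrarily. Let $Y_r$ and
$\K_r$ be given by Lemma~\ref{lem:ramsey} for $A_r$ and $2^{2^\ell}$ colors.

We identify an edge $e$ of $\K_r$ with the increasing map $Y_{r+1}\to Y_r$ whose image is
$e$. If $e$ has type $(f,\kappa')$ in the copy $\kappa$, then
\begin{equation}
\label{eq:key}
\pi_\kappa\circ e=f\circ\pi_{\kappa'},\qquad\text{so that}\qquad
(c\circ\pi_\kappa)\circ e=(c\circ f)\circ\pi_{\kappa'}\in\C_{r+1}\quad\text{for all }c\in\B_r .
\end{equation}

\subsection{Properties (i) and (ii)}

Let $\HH\supseteq\C$. We define injections $\psi_r:Y_r\to Y$ and classes
$\HH_r=\HH\circ\psi_r$, starting with the identity $\psi_0$. Given $\psi_r$ with $r<N$,
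color each edge $e$ of $\K_r$ by the class $\HH_r\circ e\subseteq\{0,1\}^{Y_{r+1}}$. Let
$\kappa_r$ be a monochromatic copy, and put $\psi_{r+1}=\psi_r\circ e$ for one of its edges
$e$. Then
\begin{equation}
\label{eq:mono}
\HH_r\circ e=\HH_{r+1}\qquad\text{for every edge $e$ of $\kappa_r$.}
\end{equation}
Let $\kappa_N$ be the identity. Let $\Phi_r$ consist of the $M_r$ maps
$\phi_u(x)=\psi_r(\kappa_r(x,u))$. Let $\G_r$ be the set of all $g:X_r\to\{0,1\}$ such that
for \emph{every} $\kappa\in\K_r$ there is $h'\in\HH_r$ with $h'(\kappa(x,u))=g(x)$ for all
$x\in X_r$ and $u\in[M_r]$. Then $\G_0\supseteq\B_0$, and (i) follows by taking
$\kappa=\kappa_r$.

For (ii), fix $h\in\HH$. Call $g:X_r\to\{0,1\}$ \emph{frequent} if $h\circ\phi_u=g$ for at
least $\eta M_r$ layers $u$. The other labelings account for at most
$2^{|X_r|}\eta M_r=M_r/10$ layers. It therefore suffices to show that $g\circ f\in\G_{r+1}$
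whenever $g$ is frequent and $f\in F_r$.

Let $\kappa'\in\K_{r+1}$. The layers $u$ with $h\circ\phi_u=g$ contain an edge of $\Gamma$.
So $\kappa_r$ has an edge $e$ of type $(f,\kappa')$ all of whose layers have this property.
The classifier $h'=h\circ\psi_r\circ e$ belongs to $\HH_{r+1}$ by \eqref{eq:mono}, and
$h'(\kappa'(x,u))=g(f(x))$ for all $x\in X_{r+1}$ and $u\in[M_{r+1}]$. Since $\kappa'$ was
arbitrary, $g\circ f\in\G_{r+1}$.

\subsection{The VC dimension}

Let $T$ be shattered by $\C_0^+$, with $|T|\ge4$. By \eqref{eq:clean} and \eqref{eq:key},
$\C_r^+\circ e\subseteq\C_{r+1}^+$ for every edge $e$ of $\K_r$. So as long as $T$ lies in
an edge, we may replace it by its preimage at the next level. We may thus assume that
$T\subseteq Y_r$ is shattered by $\C_r^+$ and lies in no edge.

The set $T$ is itself a trace. So it lies in some copy $\kappa$, and $\pi_\kappa$ does not
take the value $\bot$ on it. Call the traces of $\B_r\circ\pi_\kappa$ on $T$ \emph{native}.
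Any other copy meets $\kappa$ in at most one point or in an edge. Therefore
\begin{equation}
\label{eq:native}
\text{every subset of $T$ of size at least $2$ that lies in no edge is a native trace.}
\end{equation}
Take two points of $T$. If they lie in an edge, add a point of $T$ outside that edge. By
linearity, the resulting set $T_0$ lies in no edge. By \eqref{eq:native},
$\B_r\circ\pi_\kappa$ shatters $T\setminus T_0$. Hence $|T|\le\VC(\B_r)+3$.

\subsection{The Littlestone dimension}

By downward induction on $r$, we construct a deterministic online learner $\mathcal A_r$ on
$Y_r$ with the following property. If it makes $a$ mistakes on a sequence of examples, then
for every $\kappa\in\K_r$,
\begin{equation}
\label{eq:weight}
\text{the total weight of }\{c\in\B_r:c\circ\pi_\kappa\text{ is correct on the sequence}\}
\text{ is at most }(8\lambda)^{N-r}W2^{-a}.
\end{equation}
All weights are at least $1$. So on a realizable sequence $\mathcal A_0$ makes at most
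$\log_2W+N\log_2(8\lambda)$ mistakes, which is the required bound. In proving
\eqref{eq:weight} we may assume that no point appears with both labels.

The learner $\mathcal A_N$ predicts by the weighted majority of the hypotheses that have
been correct so far. Each mistake at least halves their weight. For $r<N$, the learner
$\mathcal A_r$ works in three phases.

In the first phase it predicts $1$ only on points already seen with label $1$. The phase
ends once two distinct positive points have appeared. It contains at most two mistakes, so
\eqref{eq:weight} holds throughout.

The second phase takes place only if these two points lie in an edge $e$. The learner then
runs a fresh instance of $\mathcal A_{r+1}$ on the examples that fall in $e$, and predicts
$0$ outside $e$. The phase ends once a positive point outside $e$ has appeared. Suppose
that $\mathcal A_{r+1}$ has made $a'$ mistakes, so that $a\le a'+3$. A copy $\kappa$ for
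which the set in \eqref{eq:weight} is nonempty contains the first two positive points. By
\eqref{eq:clean}, $e$ is an edge of $\kappa$, of some type $(f,\kappa')$. By
\eqref{eq:key}, if $c\circ\pi_\kappa$ is correct on the sequence, then
$(c\circ f)\circ\pi_{\kappa'}$ is correct on the examples given to $\mathcal A_{r+1}$. The
total weight of such $c$ is therefore at most
\[
\lambda\cdot(8\lambda)^{N-r-1}W2^{-a'}\le(8\lambda)^{N-r}W2^{-a}.
\]

In the third phase, the set of positive points seen so far has at least two elements and
lies in no edge. So at most one copy $\kappa$ contains it. If there is none, then
\eqref{eq:weight} is trivial. Otherwise the learner predicts by the weighted majority of
those $c\circ\pi_\kappa$ that have been correct so far, and this preserves
\eqref{eq:weight}. The proof of Theorem~\ref{thm:transfer} is complete.\hfill$\square$

\subsection{VC dimension three}

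\begin{lemma}
\label{lem:three}
For the tower of Appendix~\ref{app:lower} with $b=1$, the construction above gives
$\VC(\C_{1,N}^+)\le3$.
\end{lemma}

\begin{proof}
Suppose not, and take $T$ and $\kappa$ as in \eqref{eq:native}, with $|T|=4$. Through
$\pi_\kappa$, each point of $T$ has a site and a letter. If two points at one site have
letters $z\subseteq z'$, then every native trace that contains the first point also
contains the second. By \eqref{eq:f} and \eqref{eq:key}, the points of an edge that lie at
a given site have their letters among
\begin{equation}
\label{eq:letters}
z_{i-1,j}\supseteq z_{i,j}\supseteq q_j\qquad\text{and}\qquad q_{j-1},
\end{equation}
for some $i<j$.

Suppose first that three points of $T$ lie in an edge. The fourth point does not. By
linearity and \eqref{eq:native}, the fourth point together with any two of the three is a
native trace. By (F1), the three points lie at one site, and their letters are pairwise
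incomparable. This contradicts \eqref{eq:letters}.

So no three points of $T$ lie in an edge, and all four triples are native traces. By (F1),
all four points lie at one site, and their letters are pairwise incomparable. By (F2),
there is $y\in T$ such that $T\setminus\{y\}$ is the only nonempty native trace that omits
$y$. By \eqref{eq:native}, each of the three pairs in $T\setminus\{y\}$ then lies in an
edge. By \eqref{eq:letters}, each of these pairs has a point whose letter is one of
$q_0,\dots,q_k$. So two of the three points have such letters. These two letters are
comparable, a contradiction.
\end{proof}

\end{document}
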